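# Pointwise limits of kernel estimators when the local dimension is fractional

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator converges as a generalized function whether or not the density exists. For a singular distribution of dimension $d$ in $R^k$ one may hope to recover a pointwise limit by multiplying the estimator by $h^{k-d}$, where $h$ is the bandwidth. Marstrand's density theorem excludes this for the uniform kernel on a ball unless $d$ is an integer. This paper shows that the obstruction does not extend to general smooth kernels. For every $k\ge2$ and every non-integer $d\in(0,k-1)$ we construct a $d$-dimensional distribution and a non-negative, infinitely differentiable kernel with compact support for which the rescaled estimator is exactly unbiased for a positive constant, at almost every point and for all small bandwidths. In the plane this holds at every point of the support. The kernel is built for the distribution and is not required to be symmetric. On the line, under two-sided bounds of order $h^d$ on local probabilities with $0<d<1$, no bounded kernel with compact support that is continuously differentiable near zero yields a non-zero limit on a set of positive probability.

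## 1 Introduction

Pointwise asymptotic theory for kernel estimators usually starts from a continuous density. Zinde-Walsh (2008) removed this requirement by treating the density and its estimator as generalized functions; the variance calculation was corrected in Zinde-Walsh (2017). The resulting limits concern averages against test functions. Examples 3 and 5 of the 2008 paper suggest that a pointwise limit can be restored by rescaling when the local dimension is known. This paper examines how far that suggestion can be carried.

*Example 1.* Let $F$ be the Cantor distribution and $d=\log2/\log3$. At points of the Cantor set the expectation of the estimator with uniform kernel has exact order $h^{d-1}$. Example 5 of Zinde-Walsh (2008), which draws on Lu (1999), states that $h^{1-d}\widehat f(x)$ has a finite limit. This would require convergence of $F([x-h,x+h])/h^d$, which fails at almost every point.

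The failure is an instance of a theorem of Marstrand (1964). If $F(B(x,h))/h^d$ has a positive finite limit on a set of positive measure, where $B(x,h)$ is the Euclidean ball, then $d$ is an integer. Preiss (1987) proved that the measure is then rectifiable on that set. Lorent (2007) obtained partial analogues for polytopes, and Del Nin and Merlo (2025) extended Marstrand's theorem to every norm in the plane. Limits at fractional dimension have been obtained after additional averaging, over the logarithm of the bandwidth (Bedford and Fisher, 1992) or over the point $x$ (see Xi, 2025).

The statistical literature reflects this division. Rescaled estimators have pointwise limits on manifolds and on suitable rectifiable sets (Chen, 2019; Berenfeld and Hoffmann, 2021; Kendrick, 2025). At fractional dimension there are bounds on fluctuations (Kim et al., 2019), and there are limit theorems normalized by kernel moments that depend on the point and the bandwidth (Schafgans and Zinde-Walsh, 2026).

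It is therefore natural to expect that a pointwise limit with a fixed smooth kernel forces integer dimension. We show that this is true on the line and false in every higher dimension. In the plane every $d\in(0,1)$ occurs, with a non-negative $C^\infty$ kernel of compact support that is constant near the origin. To our knowledge no example of this kind has been published.

The construction uses three known ideas. Sequences without approximate repetitions are obtained from the Lovász local lemma, as in Beck (1984). Polynomials are written as sums of ridge polynomials, as in Logan and Shepp (1975). Approximate solutions are made exact by an iteration with smoothing of the type introduced by Nash (1956) and Moser (1961). The main new step is to arrange that the direction of a suitably chosen difference $y-x$ identifies the location of $x$ in the fractal.

Section 2 gives the notation. Section 3 presents the examples and their statistical consequences, and Section 4 gives the impossibility result on the line. Section 5 concludes. Proofs are in Appendix A, and Appendix B contains two auxiliary facts.

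## 2 The rescaled kernel estimator and local dimension

Let $x_1,\dots,x_n$ be a random sample from a distribution $F$ on $R^k$, which we identify with its probability measure. We use the class of kernels of Zinde-Walsh (2008).

**Assumption A (kernel).**

(a) $K$ is a bounded Borel function with $\int K=1$.

(b) $K$ vanishes outside $[-1,1]^k$.

(c) $K$ has order $l$: its moments of degrees $1,\dots,l-1$ are zero.

Neither symmetry nor non-negativity is assumed. For a scalar bandwidth $h$ write

$$\widehat f(x)=\frac1{nh^k}\sum_{i=1}^nK\Big(\frac{x_i-x}h\Big),\qquad f_{hK}(x)=E\widehat f(x).$$

The local condition on the distribution is

$$0<\liminf_{h\to0}\frac{F(B(x,h))}{h^d}\le\limsup_{h\to0}\frac{F(B(x,h))}{h^d}<\infty.\tag{1}$$

A distribution is *$d$-regular* if the ratio in (1) lies between two positive constants for all $x$ in its support and all $h\le1$.

Under (1),

$$\operatorname{var}\big(h^{k-d}\widehat f(x)\big)=O\big((nh^d)^{-1}\big).\tag{2}$$

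When $nh^d\to\infty$, convergence of the rescaled estimator is therefore a question about

$$h^{k-d}f_{hK}(x)=h^{-d}\int K\Big(\frac{y-x}h\Big)dF(y).$$

If $K$ is non-negative and bounded away from zero near the origin, a positive finite limit of this quantity implies (1).

## 3 Pointwise limits at fractional dimension

### 3.1 An exact scaling identity

**Theorem 1** *Let $0<d<1$ and $l\ge1$. There exist a $d$-regular distribution $\nu$ on $R^2$ with compact support, a kernel $K\in C^\infty(R^2)$ satisfying Assumption A, and constants $c,h_0>0$ such that*

$$\int K\Big(\frac{y-x}h\Big)d\nu(y)=c\,h^d\tag{3}$$

*for every $x$ in the support of $\nu$ and every $0<h\le h_0$. The kernel equals a positive constant near the origin. For $l\le2$ it is non-negative.*

Proof. See Appendix A.

Smoothness is an essential part of the statement. A singular distribution can detect the values of a kernel on a Lebesgue null set, so an example with a merely measurable kernel would say little about estimation.

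**Corollary 1.** *Let $k\ge2$, $l\ge1$, and let $d\in(0,k-1)$ be non-integer. There are a $d$-regular distribution $\nu$ on $R^k$ and a kernel with the properties listed in Theorem 1 such that, for $\nu$-almost every $x$, (3) holds for all sufficiently small $h$.*

Proof. See Appendix A.

The analogue of Preiss's theorem also fails.

*Example 2.* Take $d=1/2$ in Theorem 1 and form $\nu\times\nu$ and the product kernel on $R^4$. Then (3) holds with exponent 1. Each coordinate projection of the support has Lebesgue measure zero. At every point of a regular $C^1$ curve some coordinate has non-zero derivative, so the curve meets the support in a set of zero length. The distribution is thus purely unrectifiable.

### 3.2 Estimation of a density on the fractal

Identity (3) lets the rescaled estimator recover a density with respect to $\nu$, even when an absolutely continuous component is present.

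**Corollary 2.** *Let $\nu$ and $K$ be as in Theorem 1 or Corollary 1, and let $x$ be a point at which (3) holds for small $h$. Suppose that $dF=\rho\,d\nu+dF^c$, where $F^c$ has a bounded Lebesgue density and $|\rho(y)-\rho(x)|\le C\|y-x\|^\beta$ with $0<\beta\le1$. If $h\to0$ and $nh^d\to\infty$, then*

$$h^{k-d}\widehat f(x)=c\rho(x)+O_p\big(h^\beta+(nh^d)^{-1/2}\big).$$

*If also $\rho(x)>0$ and $nh^{d+2\beta}\to0$, then*

$$\frac{nh^d\big(h^{k-d}\widehat f(x)-c\rho(x)\big)}{\big(\sum_iK^2((x_i-x)/h)\big)^{1/2}}\to_dN(0,1).$$

Proof. See Appendix A.

The centering $c\rho(x)$ does not depend on the bandwidth. The choice $h=n^{-1/(2\beta+d)}$ gives the rate $n^{-\beta/(2\beta+d)}$.

## 4 Non-existence of pointwise limits on the line

The condition $k\ge2$ cannot be dropped, even for kernels that are asymmetric and change sign.

**Theorem 2** *Let $k=1$ and $0<d<1$. Suppose that $K$ satisfies Assumption A(a,b) and is continuously differentiable near zero. For any distribution $F$, at $F$-almost every $x$ satisfying (1), the function $h^{1-d}f_{hK}(x)$ has no non-zero limit as $h\to0$. If $K(0)\neq0$, it has no limit at $F$-almost every such $x$.*

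Proof. See Appendix A.

*Example 3.* Return to the Cantor distribution. Let $K$ be a continuous kernel as in Theorem 2, of any order, with $K(0)\ne0$. Take $h=n^{-a}$ with $0<a<1/d$. At a point of the Cantor set, $h^{1-d}f_{hK}(x)$ is uniformly continuous in $\log h$ for $h\le1$. Convergence along this bandwidth sequence would therefore imply convergence as $h\to0$. By (2) and Theorem 2, $h^{1-d}\widehat f(x)$ has no limit in probability at $F$-almost every $x$.

## 5 Conclusions

For smooth kernels with compact support, positive pointwise limits at fractional dimension are possible exactly when the ambient dimension is at least two. Every non-integer $d<k-1$ occurs. The construction uses very large constants and a kernel fitted to the fractal, so it is an existence result and not a practical recommendation.

Two questions remain open here. We do not know whether the smooth kernel can be made symmetric. We also do not settle the range $k-1<d<k$ for $k\ge2$. Identity (3) imposes a $(d+1)$-dimensional family of conditions on a function of $k$ variables, which suggests that this range is impossible. Theorem 2 confirms this only for $k=1$.

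## 6 Appendix A

### Proof of Theorem 1

**Step 1. The distribution.**

Let $T=400^3$. Let $\kappa^*$ be the sequence with values in $\{1,\dots,T\}$ given by Lemma 4 of Appendix B; we call these values *types*. Write $\sigma$ for the left shift and $\mathcal K=\{\sigma^j\kappa^*:j\ge0\}$. Every $\kappa\in\mathcal K$ satisfies

$$\#\{1\le m\le\ell:\kappa_m=\kappa_{m+j}\}\le\ell/3\qquad(1\le j\le\ell).\tag{4}$$

Put $M=(6T)^{24}+2$ and $\Lambda=100^{TM}$. Take an integer $b>M$ and set $r=b^{-1/d}$. Since $d<1$, we have $rb\to0$ as $b\to\infty$. In Steps 1 and 2 the constants in $O(\cdot)$ do not depend on $b$. We fix $b$ so large that $rb$ is below the finitely many absolute thresholds needed; in particular $16Mbr\le1$.

For a type $\tau$ and a *letter* $i\in\{1,\dots,b\}$ define

$$y_\tau(i)=\begin{cases}100^{(\tau-1)M+i},&i\le M,\\ i/b,&i>M,\end{cases}\qquad e_\tau(i)=\big(I(i=1),\,y_\tau(i)\big)\in R^2.$$

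For a finite or infinite word $w=(w_0,w_1,\dots)$ put

$$X_\kappa(w)=\sum_mr^me_{\kappa_m}(w_m).$$

Let $\nu$ be the law of $X_{\kappa^*}(w)$ when the letters are independent and uniform.

Two arithmetic facts will be used.

**(P)** If a signed sum of at most twelve numbers $y_\tau(i)$ is zero, then each power $100^t$, $t\ge1$, has total coefficient zero. Otherwise the largest surviving power would exceed the sum of the remaining terms.

**(D)** Suppose that $\sum_{i\ge0}r^it_i=r^m(t+O(r))$, where $t$ and the $t_i$ are integer multiples of $1/b$ bounded by $8\Lambda$. Then $t_i=0$ for $i<m$ and $t_m=t$. To see this, subtract $t$ from $t_m$. A first non-zero coefficient of index at most $m$ would have size at least $1/b$ and would also be $O(r)$.

A *chord* is a triple $(\kappa,w,v)$ with $\kappa\in\mathcal K$ and infinite words satisfying $w_0\ne v_0$. Its vector is $c=(c_1,c_2)=X_\kappa(v)-X_\kappa(w)$, and its direction is $c/\|c\|$. The numbers $I(v_m=1)-I(w_m=1)$ are its *horizontal digits*.

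If the initial horizontal digit is zero, then $|c_1|\le2r$ and $|c_2|\ge1/(2b)$. Otherwise $c_1=\pm1+O(r)$ and $|c_2|\ge98$. In both cases

$$1/(2b)\le\|c\|\le2\Lambda,\qquad|c_2|\ge|c_1|.\tag{5}$$

Since $b^{-m}=r^{md}$, the first bound shows that $\nu$ is $d$-regular.

For a bounded function $K$ and $H>0$ define

$$\mathcal TK(\kappa,w,H)=E_v\Big[I(v_0\ne w_0)\,K\big(H(X_\kappa(v)-X_\kappa(w))\big)\Big],$$

where $v$ has independent uniform letters. For $x=X_{\kappa^*}(w)$, splitting according to the first position at which two words differ gives

$$\int K\Big(\frac{y-x}h\Big)d\nu(y)=\sum_{j\ge0}r^{jd}\,\mathcal TK(\sigma^j\kappa^*,\sigma^jw,r^j/h).\tag{6}$$

We shall construct a smooth $K_1\ge0$ for which $\mathcal TK_1$ depends on $H$ alone.

**Step 2. Isolated blocks of chords.**

A *cell* of depth $N$ specifies the first $N$ entries of some $\kappa\in\mathcal K$ and of $w$. A *probe* for the cell is a word $v$ of length $N$ such that

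- $v_0=1$ if $w_0\ne1$, and $v_0=2$ if $w_0=1$;
- $v_m\in\{2,\dots,M\}\setminus\{w_m\}$ for $1\le m<N$.

A cell and a probe determine a *block* $B$, the set of chords with these initial entries. Its center is the finite sum $c_B=X_\kappa(v)-X_\kappa(w)$. The coordinate $c_{B,1}=\pm1+O(r)$ is the same for all probes of a given cell.

The block is *isolated* if the direction of every chord outside it is at distance at least $r^{3N}$ from the direction of every chord in it.

**Lemma 1.** *For any cell of depth $N\ge2$, the proportion of probes whose blocks are not isolated is at most $16^{-N}$.*

*Proof.* Suppose that the block of a probe is not isolated. Choose a chord in the block and a chord outside it whose directions are within $r^{3N}$. Denote their vectors by $c,c'$ and their type sequences by $\kappa,\kappa'$.

The slope of $c$ is $O(1)$, while a chord with initial horizontal digit zero is within angle $O(rb)$ of the vertical. The two chords therefore have the same initial horizontal digit, and

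$$c_2'=\lambda c_2+O(r^{3N}),\qquad\lambda=c_1'/c_1=1+O(r).\tag{7}$$

Their horizontal digits must differ somewhere before position $N$. If they did not, then $\lambda=1+O(r^N)$ and $c_2'-c_2=O(r^N)$. By (D),

$$y_{\kappa'_m}(v'_m)-y_{\kappa'_m}(w'_m)=y_{\kappa_m}(v_m)-y_{\kappa_m}(w_m)\qquad(m<N).$$

Since $v_m\le M$ and $v_m\ne w_m$, (P) gives $\kappa_m'=\kappa_m$ and $v'_m=v_m$, and then $w_m'=w_m$. The second chord would lie in the block.

Let $j\in\{1,\dots,N-1\}$ be the first position at which the horizontal digits differ. Then

$$\lambda-1=r^j(\mu+O(r)),\qquad\mu\in\{\pm1,\pm2\}.\tag{8}$$

Assign to the probe a *record*, consisting of the first $2N$ types and the first $2N$ horizontal digits of both chords. There are at most $(3T)^{4N}$ records. A record determines $j$ and $\mu$, and it determines $\lambda$ up to $O(r^{2N})$.

Suppose that two probes $v,\tilde v$ have the same record and first differ at position $m$. Mark the vectors associated with the second probe by tildes. With $t=y_{\kappa_m}(v_m)-y_{\kappa_m}(\tilde v_m)$ we have $c_2-\tilde c_2=r^m(t+O(r))$. Since $j+m\le2N-2$, (7) and (8) give

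$$c_2'-\tilde c_2'=r^m(t+O(r)),$$

$$(c_2'-c_2)-(\tilde c_2'-\tilde c_2)=r^{j+m}(\mu t+O(r)).$$

By (D), the first relation expresses $t$ as a signed sum of four numbers of type $\kappa_m'$. So (P) gives $\kappa'_m=\kappa_m$. The second relation expresses $\mu t$ as a signed sum of eight numbers of types $\kappa_{m+j}$ and $\kappa'_{m+j}$. So (P) gives $\kappa_m\in\{\kappa_{m+j},\kappa'_{m+j}\}$. Together these yield

$$\kappa_m=\kappa_{m+j}\quad\text{or}\quad\kappa'_m=\kappa'_{m+j}.$$

By (4) with $\ell=N-1$, both equalities fail at no fewer than $(N-1)/3\ge N/6$ of the positions $1,\dots,N-1$. At each of those positions, the letter of a probe with the given record is determined by its preceding letters. A uniformly chosen probe has independent letters, with at least $M-2$ choices at each position $m\ge1$. The proportion in question is therefore at most

$$(3T)^{4N}(M-2)^{-N/6}=16^{-N}.\qquad\blacksquare$$

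Call a probe of depth $N\ge2$, and its block, *good* if its prefixes of all lengths $2,\dots,N$ give isolated blocks. By Lemma 1, at least half of the probes of each cell are good.

For $1\le p<N$ the good probes thus have at least $(M-2)^p/2\ge p+1$ distinct prefixes of length $p+1$. If two probes of a cell first differ at $m$, the slopes of their centers differ by at least $r^m$. Hence:

**(S)** Every cell of depth $N>p\ge1$ has $p+1$ good probes whose center slopes are $r^p$-separated.

For a good block $B$ of depth $N$, choose a smooth function $0\le\chi_B\le1$ of the direction $u/\|u\|$ with the following properties. It equals 1 within $r^{3N}/8$ of the directions of the block and vanishes beyond distance $r^{3N}/4$. Its derivatives of order $q$ are at most $C_qr^{-3Nq}$. Such a function is obtained by mollifying an indicator.

Then $\chi_B$ is 1 on chords in $B$ and 0 on all other chords. Cutoffs of the same depth have disjoint supports. If $B'\subset B$ is a good block of greater depth, then $\chi_B=1$ on the support of $\chi_{B'}$.

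**Step 3. One correction.**

From now on constants may depend on $b$. Let $Q=[-2\Lambda,2\Lambda]^2$. A *field* of depth $N$ is a family $R=(R_\gamma)$ of smooth functions on $Q\times R^1$, indexed by the cells $\gamma$ of depth $N$. It represents the function

$$[R](\kappa,w,H)=E\,R_\gamma(Z_N,H),\qquad Z_N=X_{\sigma^N\kappa}(\sigma^Nv)-X_{\sigma^N\kappa}(\sigma^Nw),$$

where $\gamma$ is the cell of $(\kappa,w)$ and $v$ has independent uniform letters. Define

$$\|R\|_{N,a}=\max_\gamma\ \max_{|\alpha|+i\le a}\ \sup\big|\partial_z^\alpha(r^N\partial_H)^iR_\gamma(z,H)\big|.$$

The field is *carried by* a closed set $S$ if it vanishes for $H\notin S$. Put $L=10\Lambda b+1$.

**Lemma 2.** *Let $N\ge p\ge1$ and $\varepsilon=r^N$. Let $R$ be a field of depth $N$ carried by $S\subset[1/2,2L]$. There are $J\in C_c^\infty(R^2)$ and a field $R'$ of depth $2N$ such that $[R]=\mathcal TJ+[R']$ and*

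$$\|R'\|_{2N,a}\le C(p,a)\,\varepsilon^{p+1}\|R\|_{N,a}\qquad(a\ge p+1),\tag{9}$$

$$\|J\|_{C^q}\le C(p,q)\,b^{2N}\varepsilon^{-6q}\|R\|_{N,p+1}\qquad(q\ge0).\tag{10}$$

*The field $R'$ is carried by the $C\varepsilon^2$-neighborhood of $S$, with $C$ independent of $p$. The function $J$ is a sum over good blocks $B$ of depth $2N$. The term for $B$ vanishes unless $\chi_B(u)\neq0$ and $u_1/c_{B,1}$ is within $\varepsilon^2$ of $S$.*

*Proof.* Fix a cell of depth $2N$, and let $\gamma$ be its initial part of depth $N$. We have $Z_N=Y+\varepsilon Z_{2N}$, where $Y$ is independent of $Z_{2N}$ and has a law determined by the fixed cell. Also $Y+\varepsilon Q\subset Q$. The functions

$$P(z,H)=E\,R_\gamma(Y+\varepsilon z,H)$$

therefore form a field of depth $2N$ with $[P]=[R]$. Writing $D=\varepsilon^2\partial_H$, we have

$$|\partial_z^\alpha D^iP|\le\varepsilon^{|\alpha|+i}\|R\|_{N,|\alpha|+i}.\tag{11}$$

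*Smoothing.* Fix a smooth function supported in $[-1,1]$, with integral 1 and vanishing moments of degrees $1,\dots,p$. Convolve $P$ in $H$ with this function at scale $\varepsilon^2$, and call the result $P^*$. Let $P_j$ be the homogeneous part of degree $j$ in the Taylor expansion of $P^*$ in $z$ at zero. For $a\ge p+1$ and $|\alpha|+i\le a$,

$$\Big|\partial_z^\alpha D^i\Big(P-\sum_{j\le p}P_j\Big)\Big|\le C(p,a)\,\varepsilon^{p+1}\|R\|_{N,a}.\tag{12}$$

To verify this, consider first $P-P^*$. If $|\alpha|+i>p$, use (11) directly. Otherwise use the vanishing moments and Taylor's formula in $H$ up to total order $p+1$. For $P^*-\sum P_j$, put all $H$-derivatives on the mollifier. Then use (11) if $|\alpha|>p$, and Taylor's formula in $z$ if $|\alpha|\le p$.

Let $A=\|R\|_{N,p+1}$. Say that a function $g(H)$ has *weight* $j$ if it is supported within $\varepsilon^2$ of $S$ and

$$|D^ig|\le C(p,i)\,A\,\varepsilon^{\min(i+j,\,p+1)}\qquad\text{for all }i\ge0.$$

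The coefficients of $P_j$ have weight $j$: put up to $p+1-j$ derivatives on $P$ and the rest on the mollifier. Multiplication by a fixed integer power of $H$ preserves weight. The operator $D$ raises weight by one.

*The form of the correction.* By (S), choose good blocks $B_0,\dots,B_p$ for the cell, with centers $(c_1,\xi_sc_1)$ and $r^p$-separated slopes $\xi_s$. For functions $\phi_{s,j}$ to be determined, let the contribution of the cell to $J$ be

$$b^{2N}\sum_{s=0}^p\chi_{B_s}(u)\sum_{j=0}^p\phi_{s,j}\Big(\frac{u_1}{c_1}\Big)\Big(\frac{u_2-\xi_su_1}{\varepsilon^2}\Big)^j.\tag{13}$$

By isolation, the term for $B_s$ contributes to $\mathcal TJ$ only when $(\kappa,w)$ lies in the fixed cell and $v$ begins with the corresponding probe. The latter event has probability $b^{-2N}$. On it the chord vector is $c_{B_s}+\varepsilon^2Z_{2N}$. Thus $\mathcal TJ=[W]$, where

$$W(z,H)=\sum_{s,j}\phi_{s,j}\big(H+\varepsilon^2Hz_1/c_1\big)\,H^j(z_2-\xi_sz_1)^j.$$

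*Matching Taylor coefficients.* The homogeneous Taylor part of $W$ of degree $j\le p$ is

$$\sum_s\sum_{i=0}^j\frac{H^j}{i!}\,(D^i\phi_{s,j-i})(H)\,(z_1/c_1)^i(z_2-\xi_sz_1)^{j-i}.\tag{14}$$

By the Vandermonde determinant, the polynomials $(z_2-\xi_sz_1)^j$, $0\le s\le j$, form a basis of the homogeneous polynomials of degree $j$. The change of basis is bounded by $C(p)$, because the slopes are bounded and $r^p$-separated.

We can therefore make (14) equal to $P_j$ successively for $j=0,\dots,p$. At stage $j$ we solve for $\phi_{0,j},\dots,\phi_{j,j}$ and set $\phi_{s,j}=0$ for $s>j$. The terms with $i\ge1$ are already known and have coefficients of weight $j$. By induction, $\phi_{s,j}$ has weight $j$.

*Estimates.* Apply Taylor's formula with integral remainder to each $\phi_{s,j}$. It expresses $W-\sum_{j\le p}P_j$ as a finite sum of integrals, over $0\le t\le1$, of

$$(D^{p+1-j}\phi_{s,j})\big(H+t\varepsilon^2Hz_1/c_1\big)$$

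multiplied by polynomials in $(t,z,H)$ with bounded coefficients. The functions $D^{p+1-j}\phi_{s,j}$ have weight $p+1$. Hence every derivative $\partial_z^\alpha D^i$ of this remainder with $|\alpha|+i\le a$ is at most $C(p,a)A\varepsilon^{p+1}$. Together with (12), this proves (9) for $R'=P-W$.

On the support of a term in (13), $\|u\|$ is bounded above and away from zero, and $(u_2-\xi_su_1)/\varepsilon^2$ is bounded. Each derivative of the cutoff costs a factor of order $\varepsilon^{-6}$. Each other derivative costs at most a factor of order $\varepsilon^{-2}$. Since the cutoffs have disjoint supports, (10) follows. The statements about supports follow from the formulas for $J$ and $W$. $\blacksquare$

**Step 4. An exact solution.**

**Lemma 3.** *Fix positive constants $C_a$, $a\ge0$. There are integers $N(q)$, $q\ge0$, with the following property. Let $R$ be a field of depth $N\ge N(0)$, carried by $S\subset[1,L]$, with $\|R\|_{N,a}\le AC_a$ for all $a$. Then $[R]=\mathcal TJ$ for some $J\in C_c^\infty(R^2)$ satisfying*

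$$\|J\|_{C^q}\le2A(2b^2)^Nr^{-6qN}\qquad\text{whenever }N\ge N(q).\tag{15}$$

*If $J(u)\ne0$, there is a good block $B$ of depth $N+1$ such that $\chi_B(u)=1$ and $u_1/c_{B,1}$ is within $Cr^N$ of $S$.*

*Proof.* Let $\Gamma(p)\ge1$ bound the constants $C_a$, $C(p',a)$ and $C(p',q)$ for $p'\le p$ and $a,q\le p+1$. Choose a non-decreasing integer sequence $p(N)\le N$ that tends to infinity so slowly that

$$\Gamma(p(N))^{2+\log_2N}\le2^N$$

for all large $N$. Choose $N(q)\ge2$ so that, for $N\ge N(q)$, this inequality holds and $p(N)\ge12q+6$.

Put $N_m=2^mN$, $\varepsilon_m=r^{N_m}$ and $p_m=p(N_m)$. Starting from $R_0=R$, apply Lemma 2 with order $p_m$ to obtain

$$[R_m]=\mathcal TJ^{(m)}+[R_{m+1}].$$

The carrying set grows by at most $C\sum_m\varepsilon_m^2$ in total. It stays in $[1/2,2L]$ if $N(0)$ is large enough.

For a given $m$, use (9) with the single value $a=p_m+1$ at every earlier step, and then use (10). Since $m\le\log_2N_m$, for $q\le p_m$ we obtain

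$$\|R_m\|_{N_m,p_m+1}\le A\,2^{N_m}\prod_{i<m}\varepsilon_i^{p_i+1},$$

$$\|J^{(m)}\|_{C^q}\le A(2b^2)^{N_m}\varepsilon_m^{-6q}\prod_{i<m}\varepsilon_i^{p_i+1}.$$

For $m\ge1$ the product is at most $\varepsilon_m^{p_{m-1}/2}$. As $2b^2\le r^{-2}$, this gives

$$\|J^{(m)}\|_{C^q}\le A\,\varepsilon_m^{\,p_{m-1}/2-6q-2}.$$

Because $p_m\to\infty$, the series $J=\sum_mJ^{(m)}$ converges in every $C^q$, and $[R_m]\to0$ uniformly. Hence $\mathcal TJ=[R]$. If $N\ge N(q)$, the terms with $m\ge1$ have total norm at most $A\sum_{m\ge1}\varepsilon_m\le A$. This proves (15).

Every block used lies in a good block of depth $N+1$. The cutoff of the larger block equals 1 on the support of the cutoff of the smaller one, and their centers differ by $O(r^N)$. This gives the last assertion. $\blacksquare$

**Step 5. Non-negativity.**

The corrections of Lemma 3 can be negative. We cover each of them by a non-negative term of the next depth.

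For large $N$ choose a smooth $0\le g_N\le1$ that equals 1 on $[1+2^{-N},\,L-2^{-N}]$ and vanishes outside $[1+\frac342^{-N},\,L-\frac342^{-N}]$. We may take $|g_N^{(a)}|\le C_a2^{aN}$. Let $n_\gamma$ be the number of good probes of a cell $\gamma$ of depth $N$, so that $1\le n_\gamma\le M^N$. Define

$$G_N(u)=\sum_\gamma\frac{b^N}{n_\gamma}\sum_{B\text{ good for }\gamma}\chi_B(u)\,g_N(u_1/c_{B,1})\ \ge0.$$

Then $\|G_N\|_{C^q}\le C_qb^Nr^{-3qN}$. By isolation, $g_N-\mathcal TG_N$ is represented by the field

$$g_N(H)-g_N\big(H(1+r^Nz_1/c_{B,1})\big).\tag{16}$$

The norms of this field are at most $C_a(2r)^N$. It is carried by a set within $Cr^N$ of the support of $g_N$.

To make the kernel positive at the origin, take a smooth $\psi\ge0$ that equals 1 for $\|u\|\le4\Lambda$ and vanishes for $\|u\|\ge5\Lambda$. Take a smooth $g_*\ge0$ that equals $1-1/b$ for $H\le2$ and vanishes for $H\ge L-1$. At any depth $N\ge1$, the function $g_*-\mathcal T\psi$ is represented by

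$$g_*(H)-b^{-N}\sum_{v:\,v_0\ne w_0}\psi\big(H(X_\kappa(v)-X_\kappa(w)+r^Nz)\big),\tag{17}$$

where $v,w$ have length $N$ and the field is set to zero for $H\le0$. The vectors multiplying $H$ obey the length bounds in (5). So this field is carried by $[2,L-1]$, and its norms are bounded by constants $C_a$ independent of $N$.

Use Lemma 3 with one sequence $(C_a)$ covering both (16) and (17), and fix a large $N_*\ge N(0)$. Applying the lemma to (17) at depth $N_*$, and to (16) for each $N>N_*$, gives smooth functions with

$$\mathcal T(\psi+J_{N_*})=g_*,\qquad\mathcal T(G_N+J_N)=g_N\quad(N>N_*).$$

The function $g_{N+1}$ equals 1 within $2^{-N-2}$ of the support of $g_N$, and that support contains $[2,L-1]$. If $N_*$ is large enough, the last assertion of Lemma 3 therefore gives, for every $N\ge N_*$,

$$G_{N+1}(u)\ge(b/M)^{N}\qquad\text{whenever }J_N(u)\ne0.$$

For $N>N_*$, (15) with $A=(2r)^N$ gives $\|J_N\|_\infty\le2(4b^2r)^N$. Since $16Mbr\le1$,

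$$|J_N|\le2(4Mbr)^NG_{N+1}\le2^{-N}G_{N+1}.$$

Set $\theta_{N_*+1}=1+\|J_{N_*}\|_\infty$ and $\theta_{N+1}=2^{-N}\theta_N$ for $N>N_*$. Define

$$K_1=\psi+J_{N_*}+\sum_{N>N_*}\theta_N(G_N+J_N).$$

The weights $\theta_N$ decrease faster than any geometric sequence. For each $q$, the $C^q$ norms of $G_N$ and $J_N$ grow at most geometrically. The series thus converges absolutely in every $C^q$, and its terms are supported in a fixed annulus. Regrouping gives

$$K_1=\psi+\big(J_{N_*}+\theta_{N_*+1}G_{N_*+1}\big)+\sum_{N>N_*}\big(\theta_NJ_N+\theta_{N+1}G_{N+1}\big)\ \ge0.$$

Hence $K_1$ is smooth and non-negative, has compact support, and equals 1 near the origin. Moreover $\mathcal TK_1=g$, where $g=g_*+\sum_{N>N_*}\theta_Ng_N$. This function of $H$ is bounded, non-negative, positive near zero, and zero for $H\ge L$.

**Step 6. Completion of the proof.**

Put $K_2(u)=\int_r^1K_1(tu)\,t^{d-1}dt$. By (6), for $x$ in the support of $\nu$ and $h\le1/L$,

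$$\begin{aligned}\int K_2\Big(\frac{y-x}h\Big)d\nu(y)&=\sum_{j\ge0}\int_r^1r^{jd}g(tr^j/h)\,t^{d-1}dt\\&=\int_0^1g(t/h)\,t^{d-1}dt=h^d\int_0^\infty g(t)\,t^{d-1}dt.\end{aligned}$$

The last integral is positive and finite. The function $K_2$ is smooth, non-negative, compactly supported, and equal to a positive constant near the origin.

By (5), no difference of two points of the support lies in the open double cone $\{|u_2|<|u_1|\}$. Adding a smooth function with compact support in this cone leaves the identity unchanged.

Every vector in the plane is a sum of two vectors in the cone. Two non-negative bumps in the cone therefore suffice to cancel the first moment, which settles $l\le2$. For $l>2$, add a signed smooth function supported in a disc inside the cone, chosen to make the integral 1 and the moments of degrees $1,\dots,l-1$ zero. This is possible because monomials are linearly independent on a disc.

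A final dilation and multiplication by a positive constant give Assumption A. $\blacksquare$

### Proof of Corollary 1

Write $d=d'+j$, where $0<d'<1$ and $j$ is an integer with $0\le j\le k-2$. Take the product of the planar distribution of dimension $d'$, the uniform distribution on $[0,1]^j$, and a point mass at the origin of $R^{k-2-j}$. This product is $d$-regular.

Multiply the planar kernel by $k-2$ copies of a smooth univariate kernel $K_0$ satisfying Assumption A. Choose $K_0$ constant and positive near zero, and non-negative if $l\le2$. Consider a point of the support whose $j$ uniform coordinates lie in $(0,1)$. For small $h$ the integral in (3) equals $ch^{d'}h^jK_0(0)^{k-2-j}$. $\blacksquare$

### Proof of Corollary 2

By (3) and regularity of $\nu$,

$$h^{k-d}f_{hK}(x)=c\rho(x)+O(h^\beta)+O(h^{k-d}).$$

Since $k-d>1\ge\beta$, the first assertion follows from (2).

Let $V_i=K((x_i-x)/h)$ and suppose that $\rho(x)>0$. Because $K$ is a positive constant near zero, $EV_i^2$ has exact order $h^d$. Also $(EV_i)^2=O(h^{2d})$. The $V_i$ are bounded and $nh^d\to\infty$, so Liapunov's condition holds and $\sum_iV_i^2/(nEV_1^2)\to_p1$. The standardized bias is $O((nh^{d+2\beta})^{1/2})$, which tends to zero. $\blacksquare$

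### Proof of Theorem 2

Replace $K(u)$ by $\int K(tu)t^d\eta(t)\,dt$, where $\eta$ is a smooth probability density supported in $[1,2]$. This preserves any limit of $h^{1-d}f_{hK}(x)$, and it preserves the condition $K(0)\neq0$. The new kernel is continuously differentiable everywhere and has compact support.

Suppose that the theorem fails. Lemma 5 of Appendix B gives a measure $\nu$, with support $\Sigma$, such that

$$C^{-1}h^d\le\nu(B(x,h))\le Ch^d,\qquad\int K\Big(\frac{y-x}h\Big)d\nu(y)=ch^d\tag{18}$$

for all $x\in\Sigma$ and $h>0$. Here either $c\ne0$ or $K(0)\ne0$.

Since $0<d<1$, the measure has no atoms, and $\Sigma$ is a Lebesgue null set without isolated points. Its complement thus has a bounded component $(x_0,x_1)$.

The kernel does not vanish identically on either open half-line. This is clear if $K(0)\ne0$. If $c\ne0$, vanishing on a half-line would contradict (18) at $x_0$ or $x_1$ for small $h$.

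The integral in (18) is continuously differentiable in $x$ and constant on $\Sigma$. As $\Sigma$ has no isolated points,

$$\int K'\Big(\frac{y-x_0}h\Big)d\nu(y)=0\qquad(h>0).\tag{19}$$

Let $\lambda_\pm$ be the image under $y\mapsto\log|y-x_0|$ of the measure $|y-x_0|^{-d}d\nu(y)$ restricted to $\pm(y-x_0)>0$. By (18), these measures give uniformly bounded mass to unit intervals. Define

$$g_\pm(t)=e^{-dt}K(\pm e^{-t}),\qquad q_\pm(t)=e^{-dt}K'(\pm e^{-t}).$$

These functions vanish near $-\infty$ and decay exponentially at $+\infty$. With $h=e^t$, (18) and (19) become

$$g_+*\lambda_++g_-*\lambda_-=c,\qquad q_+*\lambda_++q_-*\lambda_-=0.$$

Convolve the first equation with $q_-$ and the second with $g_-$, and subtract. All the convolutions converge absolutely. We find that $G*\lambda_+$ is constant, where $G=g_+*q_--g_-*q_+$.

The gap to the right of $x_0$ makes $\lambda_+$ vanish near $-\infty$. So does $G$, and the constant is therefore zero. For real $s>1$, the integral $\int e^{-(s-d)t}d\lambda_+(t)$ is finite and positive. It follows that $\int e^{-(s-d)t}G(t)\,dt=0$.

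Put $A_\pm(s)=\int_0^\infty K(\pm u)u^{s-1}du$ for $s>0$. The transforms of $g_\pm$ are $A_\pm(s)$. By integration by parts, those of $q_\pm$ are $\mp(s-1)A_\pm(s-1)$. Hence

$$A_+(s)A_-(s-1)+A_-(s)A_+(s-1)=0\qquad(s>1).\tag{20}$$

The function $A_+$ is analytic and not identically zero. Choose $s_0>0$ with $A_+(s_0+i)\ne0$ for every integer $i\ge0$, and put $\theta=A_-(s_0)/A_+(s_0)$. By (20),

$$A_-(s_0+i)=(-1)^i\theta A_+(s_0+i).$$

For even $i$, this says that $(K(-u)-\theta K(u))u^{s_0-1}$ is orthogonal on $(0,1)$ to every polynomial in $u^2$. By the Weierstrass theorem, $K(-u)=\theta K(u)$ for $u>0$. The case $i=1$ then gives $\theta=-\theta$. Thus $K$ vanishes on the negative half-line, which is a contradiction. $\blacksquare$

## 7 Appendix B

The two facts below are variants of known results. Proofs are included for the precise forms used above.

### 7.1 Sequences without approximate repetitions

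We use the Lovász local lemma (Erdős and Lovász, 1975; Alon and Spencer, 2016, Chapter 5) in the following form. Consider finitely many events $A$, each determined by a subset of a family of independent variables. Suppose that numbers $x_A\in(0,1)$ satisfy $\Pr(A)\le x_A\prod(1-x_{A'})$, where the product is over the other events that share a variable with $A$. Then with positive probability none of the events occurs.

The next lemma follows the method of Beck (1984).

**Lemma 4.** *For $T=400^3$ there is a sequence $(\kappa^*_m)_{m\ge0}$ in $\{1,\dots,T\}$ with the following property. For every interval $I$ of $\ell$ non-negative integers and every $1\le j\le\ell$, at most $\ell/3$ indices $m\in I$ satisfy $\kappa^*_m=\kappa^*_{m+j}$.*

*Proof.* Choose the entries independently and uniformly. A specified set of $s$ of the equalities holds with probability $T^{-s}$. The condition for $(I,j)$ therefore fails with probability at most $2^\ell T^{-\ell/3}=200^{-\ell}$.

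This event involves at most $2\ell$ variables. It shares a variable with at most $4\ell\ell'^2$ events of length $\ell'$. Give it the number $100^{-\ell}$. Since

$$\prod_{\ell'\ge1}\big(1-100^{-\ell'}\big)^{4\ell\ell'^2}\ge2^{-\ell},$$

the local lemma shows that any finite family of the conditions can be met. Compactness gives a sequence that meets all of them. $\blacksquare$

### 7.2 Passing from a limit to an exact identity

This is the standard tangent measure argument (Preiss, 1987; Mattila, 1995, Chapter 14).

**Lemma 5.** *Let $K$ be continuous with compact support. Suppose that, on a set of positive $F$-measure, (1) holds and $h^{-d}\int K((y-x)/h)\,dF(y)$ converges to $c(x)$. Then some non-zero Radon measure $\nu$ satisfies (18) at all points of its support and for all $h>0$, with $c=c(x_*)$ for a point $x_*$ of that set.*

*Proof.* By the theorems of Egorov and Lusin, there is a compact subset $S$ of positive measure on which $c(\cdot)$ is continuous, the convergence is uniform, and the bounds in (1) hold uniformly for small $h$. Let $x_*\in S$ be an $F$-density point of $S$.

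Along some sequence $h_i\to0$, the measures $h_i^{-d}F(x_*+h_i\,\cdot)$ converge vaguely to a non-zero measure $\nu$. Restricting $F$ to $S$ does not change the limit. Every point of the support of $\nu$ is therefore a limit of points $(s_i-x_*)/h_i$ with $s_i\in S$. Apply the uniform bounds and the uniform convergence at $s_i$ with bandwidth $hh_i$, and let $i\to\infty$. $\blacksquare$
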